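# THE GAUSSIAN LIMIT OF LARGE DIMENSIONAL TRANSFER LEARNING HOLDS FOR ALL ALGORITHMS ON CONCENTRATED DATA, UP TO A CRITICAL SOURCE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On large dimensional Gaussian mixtures, the best transfer learning rule is a matched filter with optimized labels. This article determines when this remains true for non-Gaussian data. The noise may be the whitened output of any Lipschitz generative model with a Gaussian noise floor, placed in an unknown orientation. No independence, symmetry or closeness to the Gaussian law is assumed. We prove that, below an explicit ratio of sample size to dimension, no algorithm beats the matched filter and the Bayes error equals its Gaussian value. We then prove that this universality ends at a finite ratio. Beyond it, a source database carrying no information on the class means still lowers the error, because it teaches a nonlinear representation. For noise with a Lipschitz score, we give the exact Bayes error in the limit of a large source.

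***Index Terms***— Random matrix theory; transfer learning; universality; Bayes risk; Stein kernels.

## 1. INTRODUCTION

Couillet [1] motivates transfer learning by networks that learn to "see" from an enormous source database. His analysis, set in a Gaussian mixture, gives a rather different picture. Transfer acts through the inner products of the class means, and the best least-squares machine is a matched filter with well-chosen labels. No representation is learned. Since white Gaussian noise has no structure to learn, one may ask whether this describes transfer learning or only the Gaussian model.

Later work extended label and weight optimization to other methods [2, 3, 4]. For Gaussian noise, Nguyen and Couillet [5], building on [6], found by a cavity argument that the optimized matched filter attains the Bayes error. For non-Gaussian data, universality theorems show that *specified* procedures behave as on Gaussian data [7, 8]. They do not bound what another procedure could gain from the non-Gaussian structure. Comparisons in entropy do constrain every procedure, but those we know of for Gram matrices of $N$ vectors in $\mathbb R^p$ concern regimes such as $N^3\ll p$ [9]. When $N$ is proportional to $p$, a universal phase is conjectured in [10] for a related problem with independent entries.

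We work with the concentrated vectors that [7] proposed as a model of real data. We show that (i) in an unknown orientation, a number of such vectors proportional to $p$ is Gaussian to leading order in entropy and Fisher information; (ii) in this range, optimized labels are optimal among *all* algorithms; and (iii) with a much larger source, the optimum is attained by first learning a feature map on the source and then optimizing the labels. The gain in (iii) is governed by Fisher information, as is known for spiked matrices with independent noise entries in a known basis [11, 12].

The main new tool is a comparison argument for (i). It replaces the samples one at a time by Gaussian observations of their Stein kernels, for which a second moment computation is possible.

## 2. MODEL AND PRELIMINARIES

There are $k$ classes. The targets are $\mathcal C_1,\mathcal C_2$ and the others are sources. We observe $n$ labelled vectors, $n_a$ of them in $\mathcal C_a$, together with $n_0$ *background* vectors, which model a source database unrelated to the target:

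$$x_i=\mu_{a(i)}+Oz_i\quad(1\le i\le n),\qquad x_i=Oz_i\quad(n<i\le n+n_0).$$

The datum to classify is $x=\mu_a+Oz_0$, with $a$ uniform in $\{1,2\}$. The $z_i$ are i.i.d. with law $\nu$, and $O$ is a Haar orthogonal matrix. The matrix $M=[\mu_1,\dots,\mu_k]$ is uniform among matrices with $M^\top M=\mathcal M$. All these variables are independent. We denote by $\mathcal E^\star$ the smallest error probability of a classifier that knows $\nu$ and $\mathcal M$.

Equivalently, one may fix $O$ and consider all rotation-invariant algorithms. These include the usual kernel machines, and fully connected networks trained by gradient descent from a Gaussian initialization [13]. The generic position of $M$ matters, since means aligned with non-Gaussian directions already break universality for linear classifiers [14].

**Assumption 1 (Concentrated Noise)** *For constants $L$ and $\sigma\in(0,1)$, $\nu$ is the law of*

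$$z=\sqrt{1-\sigma^2}\,\Psi(\omega)+\sigma\omega',$$

*where $\omega,\omega'$ are independent standard Gaussian vectors, $\omega$ has any dimension, $\Psi$ is $L$-Lipschitz, and $\psi=\Psi(\omega)$ has zero mean and covariance $I_p$.*

Any Lipschitz generator plus white noise takes this form after centering and whitening.

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $C,c$ for positive constants independent of $p$. As a Lipschitz image of a Gaussian law, $\nu$ satisfies the Poincaré, Gaussian concentration and Talagrand inequalities with dimension-free constants [15]. Let $e^{-V}$ be its density, $s=\nabla V$ its score, and $J=\mathrm E[s(z)s(z)^\top]$ its Fisher matrix. Since $s(z)=\mathrm E[\omega'|z]/\sigma$ and $\mathrm E[s(z)z^\top]=I_p$, we have $\mathrm E s(z)=0$ and $I_p\preceq J\preceq\sigma^{-2}I_p$.

We also need a classical construction [16]. Let $\mathcal P_r$ be the Ornstein–Uhlenbeck semigroup, and set

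$$\Phi=\int_0^\infty\mathcal P_r\Psi\,dr,\qquad T(\psi)=\mathrm E[\nabla\Phi\,\nabla\Psi^\top\,|\,\psi]-I_p .$$

Each coordinate satisfies $\omega^\top\nabla\Phi_i-\Delta\Phi_i=\Psi_i$. Gaussian integration by parts then shows that $I_p+T$ is a *Stein kernel*:

$$\mathrm E[\psi f(\psi)]=\mathrm E[(I_p+T)\nabla f(\psi)].\tag{1}$$

In particular $\mathrm ET=0$. We fix a constant $\theta>0$ with $\|T\|\le\theta$ almost surely. The value $1+L^2$ is always admissible. Finally, we set

$$\beta=\log(1/\sigma^2)-1+\sigma^2 .$$

## 3. MAIN RESULTS

### 3.1. Technical Results

Let $W=[w_1,\dots,w_N]$ with $w_i=Oz_i$. Let $\rho$ be the density of $W$ with respect to the standard Gaussian law on $\mathbb R^{p\times N}$, and define the relative scores

$$\eta_i=-\nabla_{w_i}\log\rho(W)=\mathrm E\big[O(s(z_i)-z_i)\,\big|\,W\big].\tag{2}$$

**Theorem 1 (Gaussianity in an unknown orientation)** *Let Assumption 1 hold and let $N=\lfloor\alpha p\rfloor$ with $0<\alpha<0.36/(\beta\theta^2)$. Then*

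$$\mathrm E\log\rho(W)=O(p^{5/3}),\qquad \mathrm E|\eta_1|^2=O(p^{2/3}).$$

If $O$ were known, these quantities would typically be of order $p^2$ and $p$. The first one is also the relative entropy of the Gram matrix $(z_i^\top z_j)$ with respect to the Wishart law.

### 3.2. Optimality of the optimized labels

**Assumption 2 (Growth Rate)** *As $p\to\infty$, $k$ and $\mathcal M$ are fixed and $n_a/p\to c_a\in(0,\infty)$.*

Let $D=\operatorname{diag}(c_a)$ and $d=e_1-e_2\in\mathbb R^k$. With $j_1,\dots,j_p$ the eigenvalues of $J$, define

$$y(j)=(I_k+j\mathcal MD)^{-1}\mathcal Md,\qquad m_J=\frac1p\sum_{l=1}^pj_l\big(\mathcal Md-y(j_l)\big),\qquad \zeta_J=d^\top m_J .$$

We write $\zeta=d^\top(\mathcal Md-y(1))$ for the value at $J=I_p$ and assume $\zeta>0$. For a map $\varphi:\mathbb R^p\to\mathbb R^p$, consider the test

$$g_{\varphi,J}(x)=\frac1p\sum_{i=1}^n\varphi(x_i)^\top y_{a(i)}(J)\,\varphi(x)-\frac12(e_1+e_2)^\top m_J\ \underset{\mathcal C_2}{\overset{\mathcal C_1}{\gtrless}}\ 0,\tag{3}$$

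where $y_a(J)$ is the scalar function $y_a$ applied to the matrix $J$.

The rule $g_{\mathrm{id},I_p}$ is the matched filter of [1] with optimized labels $y(1)$, without the centering of the data. Centering replaces $D$ by the matrix written $c_0P_c$ there. Let $\mathcal Q$ be the standard Gaussian tail function.

**Theorem 2 (Universality of the Bayes error)** *Let Assumptions 1 and 2 hold, and suppose that*

$$\limsup\frac{n+n_0}{p}\le\alpha_0:=\frac1{3\beta\theta^2}.$$

*Then $\mathcal E^\star\to\mathcal Q(\sqrt\zeta/2)$, and $g_{\mathrm{id},I_p}$ attains this limit.*

The limit depends neither on $\nu$ nor on $n_0$. In this range, full knowledge of the generative model and unlimited computation bring no gain over a linear rule.

### 3.3. Large source databases

**Theorem 3 (Bayes error with a large source)** *Let Assumptions 1 and 2 hold. Suppose that $\|\nabla^2V\|\le K$ for a constant $K$, and that $n_0/p\to\infty$. Then*

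$$\mathcal E^\star-\mathcal Q\big(\sqrt{\zeta_J}/2\big)\to0,\qquad\text{where}\quad \zeta_J\ge\frac{\operatorname{tr}J}{p}\,\zeta .$$

*This error is attained by $g_{\hat\varphi,\hat J}$, defined as follows. The orthogonal matrix $\hat O$ minimizes $\sum_iV(\hat O^\top x_i)$ over one half of the background. The map $\hat\varphi$ is $\hat Os(\hat O^\top\cdot)$ minus its average over the other half, and $\hat J=\hat OJ\hat O^\top$.*

The Hessian bound holds, for instance, when $\psi$ is log-concave or has independent, uniformly bounded coordinates.

**Corollary 1 (Phase transition)** *Let Assumptions 1 and 2 hold, with $\|\nabla^2V\|\le K$, $\sum_ac_a<\alpha_0$ and $\liminf\operatorname{tr}J/p>1$. Let $n_0=\lfloor\kappa p\rfloor$. There is a finite $\kappa_\star\ge\alpha_0-\sum_ac_a$ such that $\mathcal E^\star\to\mathcal Q(\sqrt\zeta/2)$ for $\kappa<\kappa_\star$, while $\liminf\mathcal E^\star<\mathcal Q(\sqrt\zeta/2)$ for $\kappa>\kappa_\star$.*

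Indeed, $\mathcal E^\star$ is nonincreasing in $n_0$. By Theorem 2, the values of $\kappa$ that give the Gaussian limit therefore form an interval containing $[0,\alpha_0-\sum_ac_a]$. If it were unbounded, a diagonal sequence with $n_0/p\to\infty$ would contradict Theorem 3.

As an example, let $\psi$ be uniform on $[-\sqrt3,\sqrt3]^p$. Then $T=\operatorname{diag}((1-\psi_i^2)/2)$, so $\theta=1$. This gives $\alpha_0\approx1.7$ for $\sigma^2=0.5$ and $\alpha_0\approx0.24$ for $\sigma^2=0.1$. Here $J=jI_p$, with $j\to\infty$ as $\sigma\to0$. The error of Theorem 3 can thus be arbitrarily small while that of Theorem 2 stays fixed.

## 4. PROOFS

### 4.1. Proof of Theorem 1

**Lemma 1** *If $\|B\|\le1$, then $\mathrm E\langle B,T\rangle^2\le Cp$.*

*Proof.* The vector field $v=\nabla\Phi^\top B\Psi$ satisfies

$$\omega^\top v-\operatorname{div}v=\Psi^\top B\Psi-\langle B,\nabla\Phi\nabla\Psi^\top\rangle .$$

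The left side has second moment at most $\mathrm E|v|^2+\mathrm E\|\nabla v\|_F^2$ [16]. We have $|v|\le L|\Psi|$ and

$$\nabla v=\sum_i(B\Psi)_i\nabla^2\Phi_i+\nabla\Phi^\top B\nabla\Psi .$$

The last matrix has rank at most $p$ and norm at most $L^2$. For $\xi\in\mathbb R^p$ and a standard Gaussian $G$, Mehler's formula gives

$$\nabla^2\mathcal P_r(\xi^\top\Psi)(\omega)=\frac{e^{-2r}}{\sqrt{1-e^{-2r}}}\,\mathrm E_G\Big[\nabla(\xi^\top\Psi)\big(e^{-r}\omega+\sqrt{1-e^{-2r}}\,G\big)G^\top\Big].$$

By Bessel's inequality, the expectation has Frobenius norm at most $L|\xi|$. Integrating in $r$ yields $\|\sum_i\xi_i\nabla^2\Phi_i(\omega)\|_F\le L|\xi|$ for all $\xi$ and $\omega$. Hence $\mathrm E\|\nabla v\|_F^2\le Cp$.

The Poincaré inequality gives $\operatorname{Var}(\Psi^\top B\Psi)\le Cp$. Therefore $\langle B,\nabla\Phi\nabla\Psi^\top\rangle$ has variance at most $Cp$, and conditioning on $\psi$ can only reduce it. ∎

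*Running* a vector $X$ for time $r$ means forming $e^{-r}X+\sqrt{1-e^{-2r}}\,G$ with a fresh standard Gaussian $G$. Along this flow, the Fisher information relative to the Gaussian law is nonincreasing, and its integral over $[r,\infty)$ is the relative entropy at time $r$ (de Bruijn's identity [15]). We write $\mathrm{KL}(X|Y)$ for the mean relative entropy of the law of $X$ given $Y$ with respect to the standard Gaussian law.

The vector $Oz$ is $O\psi$ run for the time $r_\star$ defined by $e^{-2r_\star}=1-\sigma^2$. Note that $\beta=2\int_{r_\star}^\infty e^{-4r}(1-e^{-2r})^{-1}dr$. Fix $h\in(0,r_\star/2)$ and $\alpha'>\alpha$ such that

$$b:=2\int_{r_\star-2h}^\infty\frac{e^{-4r}}{1-e^{-2r}}\,dr\quad\text{satisfies}\quad\alpha'b\theta^2<0.36 .$$

Set $\Lambda=p^{1/3}$. We use two kinds of observations of $O$, each built from a fresh $\psi$.

- A *sample* is $O\psi$ run for time $r_\star-h$.
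- A *probe* is a pair $(T,Y)$, where $T=T(\psi)$, $Y=\sqrt{b\Lambda}\,OTO^\top+\Xi$, and $\Xi$ has i.i.d. standard Gaussian entries.

Let $\mathcal D$ consist of $\ell$ samples and $m$ probes. Let $f(\ell,m)$ be its relative entropy with respect to the product law in which the samples and the matrices $Y$ are standard Gaussian and the matrices $T$ keep their law.

Take a fresh $\psi$, put $T=T(\psi)$, let $X$ be $O\psi$ run for time $h$, and define

$$q=\mathrm E\big\|\mathrm E[OTO^\top\,|\,\mathcal D,T,X]\big\|_F^2 .$$

**Step 1: adding a sample.** We use the smoothing estimate of Ledoux, Nourdin and Peccati [17], and recall its proof. By (1), conditionally on $\mathcal D$, the vector $X$ has Stein kernel $I_p+\bar T$ with $\bar T=e^{-2h}\mathrm E[OTO^\top|\mathcal D,X]$. Jensen's inequality gives $\mathrm E\|\bar T\|_F^2\le q$. If $X_r$ is $X$ run for time $r$ with noise $G$, then for any test function $F$,

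$$\mathrm E[X_rF(X_r)-\nabla F(X_r)|\mathcal D]=e^{-2r}\mathrm E[\bar T\nabla F(X_r)|\mathcal D]=\frac{e^{-2r}}{\sqrt{1-e^{-2r}}}\mathrm E[\bar TG\,F(X_r)|\mathcal D].$$

This identifies the relative score of $X_r$ as a multiple of $\mathrm E[\bar TG|\mathcal D,X_r]$. Its mean square is thus at most $qe^{-4r}/(1-e^{-2r})$. A sample is $X$ run for time $r_\star-2h$, so the chain rule and de Bruijn's identity give

$$f(\ell+1,m)-f(\ell,m)\le bq/2.\tag{4}$$

**Step 2: adding a probe.** Build the new probe from the same $T$. With $I$ denoting mutual information,

$$f(\ell,m+1)-f(\ell,m)=\mathrm{KL}(Y|\mathcal D,T)=\mathrm{KL}(Y|\mathcal D,T,X)-I(Y;X|\mathcal D,T).$$

The relative entropy of a law with respect to the standard Gaussian law is at least half the squared norm of its mean. The first term on the right is therefore at least $b\Lambda q/2$.

The vector $X$ depends on $(Y,\mathcal D,T)$ only through $O\psi$. The mutual information is therefore at most $I(O\psi;X)\le-\frac p2\log(1-e^{-2h})$, by the capacity formula for the Gaussian channel. Thus

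$$f(\ell,m+1)-f(\ell,m)\ge b\Lambda q/2-Cp.\tag{5}$$

The quantity $q$ never needs to be computed. Eliminating it between (4) and (5) gives

$$f(\ell+1,m)\le\Big(1-\frac1\Lambda\Big)f(\ell,m)+\frac1\Lambda f(\ell,m+1)+\frac{Cp}\Lambda .$$

After $N$ iterations,

$$f(N,0)\le\mathrm Ef(0,\mathsf m)+Cp^{5/3},\qquad\mathsf m\sim\mathrm{Bin}(N,1/\Lambda).\tag{6}$$

**Step 3: probes alone.** By convexity of relative entropy, $f(0,m)\le mb\Lambda\theta^2p/2$. The event $\Lambda\mathsf m>\alpha'p$ has probability at most $e^{-cp^{2/3}}$, so it contributes $o(1)$ to (6). Suppose then that $\Lambda m\le\alpha'p$.

We use the second moment method, as for spiked models [12]. Conditionally on $T_1,\dots,T_m$, the relative entropy is at most $\log(1+\chi^2)$. With $R$ a Haar orthogonal matrix, this gives

$$f(0,m)\le\mathrm E\log\mathrm E_R\,e^{\langle R,\mathcal TR\rangle},\qquad\mathcal TR=b\Lambda\sum_{i=1}^mT_i^\top RT_i .$$

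The operator $\mathcal T$ acts on a space of dimension $p^2$ and has norm at most $b\Lambda m\theta^2\le0.36p$. By Lemma 1,

$$\mathrm E\|\mathcal T\|_F^2=b^2\Lambda^2\sum_{i,j}\mathrm E\langle T_i,T_j\rangle^2\le C\Lambda^2(mp^2+m^2p)\le C\Lambda p^3.$$

Let $\mathcal T_+$ be the positive part of the symmetrization of $\mathcal T$. Then $\|\mathcal T_+\|\le0.36p$ and $\operatorname{tr}\mathcal T_+\le p\|\mathcal T\|_F$.

Realize $R$ as the polar factor of a $p\times p$ standard Gaussian matrix $\Gamma$. Then $\mathrm E[\Gamma|R]=a_p\sqrt p\,R$, where $a_p\to8/(3\pi)$ by the quarter-circle law. Since $(8/3\pi)^2>0.72$, Jensen's inequality gives, for large $p$,

$$\mathrm E_R\,e^{\langle R,\mathcal TR\rangle}\le\mathrm E_\Gamma\exp\frac{\langle\Gamma,\mathcal T_+\Gamma\rangle}{a_p^2p}=\det\Big(I-\frac{2\mathcal T_+}{a_p^2p}\Big)^{-1/2}\le e^{C\operatorname{tr}\mathcal T_+/p}.$$

Hence $f(0,m)\le C\,\mathrm E\|\mathcal T\|_F\le Cp^{5/3}$, and (6) yields $f(N,0)\le Cp^{5/3}$.

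**Step 4: conclusion.** The matrix $W$ is obtained by running $N$ samples for a further time $h$. Its relative entropy is therefore at most $f(N,0)$. Its relative Fisher information, which equals $N\mathrm E|\eta_1|^2$, is at most $f(N,0)/h$. ∎

### 4.2. From scores to error probabilities

For $t\in[0,1]$, put $u=te_1+(1-t)e_2$ and take $x=Mu+w_0$ as the test datum, where $w_i=Oz_i$. Let $p_t$ be the density of all the observations, $\mathrm E_t$ the corresponding expectation, and $S_t=\partial_t\log p_t$. The two hypotheses to be tested are $t=1$ and $t=0$. The next lemma is a form of Le Cam's local asymptotic normality argument.

**Lemma 2** *Suppose that $\sup_t\mathrm E_t|S_t|=O(1)$ and that, for a statistic $g$ and a number $\zeta>0$,*

$$\sup_t\mathrm E_t\big|S_t-g+\zeta(t-\tfrac12)\big|\to0 .$$

*Then $g$ converges in law to $\mathcal N(\zeta(t-\frac12),\zeta)$ under $p_t$. The optimal error and the error of $\operatorname{sign}g$ both tend to $\mathcal Q(\sqrt\zeta/2)$.*

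*Proof.* Let $\lambda_t=\exp((t-\frac12)g-\zeta(t-\frac12)^2/2)$. Then

$$\partial_t(p_t/\lambda_t)=\big(S_t-g+\zeta(t-\tfrac12)\big)p_t/\lambda_t .$$

Integrating in $t$ shows that $\int_{|g|\le A}|p_t-\lambda_tp_{1/2}|\to0$ for each $A$. The hypotheses also make $g$ tight under each $p_t$.

If $\pi$ is a subsequential limit law of $g$ under $p_{1/2}$, the limit under $p_t$ is therefore $\lambda_t\pi$, and it has mass one. This determines the moment generating function of $\pi$ on $[-\frac12,\frac12]$, so $\pi=\mathcal N(0,\zeta)$. Finally,

$$\tfrac12\int\min(p_0,p_1)\to\tfrac12\int\min(\lambda_0,\lambda_1)\,d\pi=\mathcal Q(\sqrt\zeta/2).\qquad∎$$

The following identity applies both to our model and to the *oracle* model, in which $O=I_p$ is known. Let $W$ now collect all the noise vectors, and let $q_i$ be minus the gradient in $w_i$ of the logarithm of their joint Lebesgue density. Then $q_i=\mathrm E[Os(z_i)|W]$, so any sum of $O(p)$ distinct $q_i$ has mean squared norm $O(p^2)$. Moreover,

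$$S_t=\mathrm E_t[q_0^\top Md\,|\,\text{data}].$$

This is bounded in $L^2$, because $M$ is rotation invariant and independent of $W$.

**Lemma 3** *Let $b_1,\dots,b_k\in\mathbb R^p$ be functions of the data such that every $b_a^\top\mu_{a'}$ is bounded in $L^2$, uniformly in $t$. Put $\tilde b_a=\sum_{a'}\mathcal M_{aa'}b_{a'}$. Then, up to an error vanishing in $L^1$ uniformly in $t$,*

$$S_t=\mathrm E_t\Big[q_0^\top Md-\sum_ab_a^\top\mu_a+\frac1p\sum_{i=1}^nq_i^\top\tilde b_{a(i)}+\frac1p\sum_au_aq_0^\top\tilde b_a\,\Big|\,\text{data}\Big].\tag{7}$$

*Proof.* Fix the data. Let $\mathcal L(M)$ be the likelihood and let $A=\frac1p\sum_a(b_a\mu_a^\top-\mu_ab_a^\top)$. Let $\partial_{ij}$ denote differentiation along the rotation of $M$ generated by $e_ie_j^\top-e_je_i^\top$. By invariance, $\partial_{ij}(A_{ij}\mathcal L)$ has zero mean under the prior of $M$. A direct computation gives $\sum_{i<j}\partial_{ij}A_{ij}=-\frac{p-1}p\sum_ab_a^\top\mu_a$. Summing over $i<j$,

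$$\mathrm E_t\Big[\sum_{i=1}^nq_i^\top A\mu_{a(i)}+q_0^\top AMu-\frac{p-1}p\sum_ab_a^\top\mu_a\,\Big|\,\text{data}\Big]=0 .$$

Add this to $S_t$ and substitute $A\mu_a=\frac1p\tilde b_a-\frac1p\sum_{a'}(b_{a'}^\top\mu_a)\mu_{a'}$. The variables $\mu_{a'}^\top(\sum_{i\in\mathcal C_a}q_i+u_aq_0)$ have second moment $O(p)$. The terms absent from (7) are thus $O(p^{-1/2})$ in $L^1$. ∎

We shall choose the $b_a$ by means of $v(j)=d-jDy(j)$, which satisfies $\mathcal Mv(j)=y(j)$.

### 4.3. Proof of Theorem 2

Write $y=y(1)$ and $v=v(1)$. Apply (7) with $b_a=v_ax$, so that $\tilde b_a=y_ax$. Here $q_i=w_i+\eta_i$.

In the terms containing $w_i$, substitute $w_0=x-Mu$ and $w_i=x_i-\mu_{a(i)}$, and use $w_0^\top x/p\to1$. Up to $o(1)$ in $L^1$, they sum to

$$x^\top M(d-v-Dy)+\frac1p\sum_{i=1}^ny_{a(i)}x_i^\top x-u^\top(\mathcal Md-y).$$

The first term vanishes by the choice of labels. The remaining terms equal $g_{\mathrm{id},I_p}(x)-\zeta(t-\frac12)$. By Lemma 2, it remains to show that

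$$\eta_0^\top Md,\qquad\frac1p\eta_0^\top x,\qquad\frac1p\sum_{i=1}^ny_{a(i)}\eta_i^\top x$$

vanish in $L^1$.

Append further noise vectors with the same $O$, to obtain a matrix $W^+$ with $N=\lfloor0.35p/(\beta\theta^2)\rfloor$ columns. At least $cp$ of them are new. Its relative scores satisfy $\mathrm E|\eta_i^+|^2=o(p)$ by Theorem 1. By (2), $\mathrm E[\eta_i^+|W]$ equals $\eta_i$ for an old column and $0$ for a new one. In particular $\mathrm E|\eta_0|^2=o(p)$, which disposes of the first two terms.

For the third, split $\{1,\dots,n\}$ into $O(1)$ blocks of size at most $cp$. Within a block $\mathcal B$, pair each $i$ with a distinct new column $i'$. Then

$$\sum_{i\in\mathcal B}y_{a(i)}\eta_i^\top x=\mathrm E\Big[\sum_{i\in\mathcal B}y_{a(i)}(\eta_i^+-\eta_{i'}^+)^\top x\,\Big|\,W,M\Big].$$

Exchanging columns $i$ and $i'$ preserves the law of $W^+$, changes the sign of the $i$-th summand on the right, and fixes the others. These summands are therefore orthogonal in $L^2$.

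By exchangeability,

$$\mathrm E(w_0^\top\eta_1^+)^2\le\frac{\mathrm E[\|W^+\|^2|\eta_1^+|^2]}{N-1}=o(p).$$

Here we used that $\|W^+\|^2\le Cp$ outside an event of probability $e^{-cp}$, because the $z_i$ are independent and sub-Gaussian. That event is negligible since all moments involved are polynomial in $p$. Also $\mathrm E((Mu)^\top\eta_1^+)^2=o(1)$.

Each block sum thus has second moment $o(p^2)$, uniformly in $t$, and the third term vanishes. ∎

### 4.4. Proof of Theorem 3

The function

$$d^\top y(j)=d^\top\mathcal M^{1/2}\big(I_k+j\mathcal M^{1/2}D\mathcal M^{1/2}\big)^{-1}\mathcal M^{1/2}d$$

is nonincreasing. Since every $j_l\ge1$, this gives $\zeta_J\ge\zeta\operatorname{tr}J/p$.

Passing to subsequences, we assume that $\zeta_J$ converges. We work in coordinates where $O=I_p$. A *feature map* is a $C^1$ map $\varphi:\mathbb R^p\to\mathbb R^p$ with Lipschitz constant $O(1)$ and $\mathrm E\varphi(z)=0$. By the Poincaré inequality, $\varphi(z)$ has bounded covariance. We set

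$$A_\varphi=\mathrm E\nabla\varphi(z)=\mathrm E[\varphi(z)s(z)^\top],\qquad\bar\varphi_a=\frac1p\sum_{i\in\mathcal C_a}\varphi(z_i).$$

The score $s$ is a feature map, with $A_s=J$.

**Lemma 4** *For a feature map $\varphi$ and a deterministic matrix $B$ of bounded norm, the following quantities vanish in $L^2$, uniformly in $t$:*

$$r_a=\frac1p\sum_{i\in\mathcal C_a}\varphi(x_i)-\bar\varphi_a-c_aA_\varphi\mu_a,\qquad\mu_a^\top B\big(\varphi(x)-\varphi(z_0)-A_\varphi Mu\big).$$

*Proof.* For $F=B\varphi$, integration by parts under $\nu$ gives

$$\mathrm E(s^\top F-\operatorname{div}F)^2=\mathrm E\operatorname{tr}\big((\nabla F)^2\big)+\mathrm E[F^\top\nabla^2V\,F]\le Cp .$$

The Poincaré inequality gives $\operatorname{Var}(s^\top F)\le Cp$. Writing $H(z)=\nabla\varphi(z)-A_\varphi$, we deduce that $\mathrm E(\operatorname{tr}BH(z))^2\le Cp$.

For any bounded matrix $B'$ independent of $M$, the variable $\mu_a^\top B'\mu_{a'}-\mathcal M_{aa'}\operatorname{tr}B'/p$ has second moment $O(1/p)$. Hence, for $\mu=Mu$ or $\mu=\mu_a$, and for independent $z,z'\sim\nu$,

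$$\mu_a^\top BH(z)\mu\to0,\qquad\mu^\top H(z)^\top H(z')\mu\to0$$

in probability. Translating $\nu$ by $\xi$ costs at most $K|\xi|^2/2$ in relative entropy. Both limits therefore persist, uniformly in $r,r'\in[0,1]$, when $z,z'$ are replaced by $z+r\mu,z'+r'\mu$. The variables are bounded, so the limits hold in $L^2$.

Now consider the bounded vector

$$E(z)=\varphi(z+\mu)-\varphi(z)-A_\varphi\mu=\int_0^1H(z+r\mu)\mu\,dr .$$

We have shown that $\mu_a^\top BE(z)\to0$, which is the second claim, and that $E(z)^\top E(z')\to0$. The first claim follows by expanding $|\frac1p\sum_{i\in\mathcal C_a}E(z_i)|^2$. ∎

**The oracle error.** Apply (7) in the oracle model, where $q_i=s(z_i)$. Take $b_a=v_a(J)s(x)$, so that $\tilde b_a=y_a(J)s(x)$. By Lemma 4,

$$\bar s_a=\frac1p\sum_{i\in\mathcal C_a}s(x_i)-c_aJ\mu_a-r_a .$$

The contribution of $r_a$ vanishes, since $r_a$ is independent of $z_0$ and $|s(x)-s(z_0)|\le C$. Using $v_a(J)+c_aJy_a(J)=d_aI_p$, the bracket in (7) becomes

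$$\frac1p\sum_{i=1}^ns(x_i)^\top y_{a(i)}(J)s(x)-(Md)^\top\big(s(x)-s(z_0)\big)+\frac1p\sum_au_a\,s(z_0)^\top y_a(J)s(x)+o(1).$$

By Lemma 4, the second term is $-d^\top\mathcal Mu\operatorname{tr}J/p+o(1)$. By the Poincaré inequality, the third is $\sum_au_a\operatorname{tr}(Jy_a(J))/p+o(1)$. Their sum is $-u^\top m_J+o(1)$, so

$$S_t=g_{s,J}(x)-\zeta_J(t-\tfrac12)+o(1)$$

in $L^1$. By Lemma 2, the oracle error is $\mathcal Q(\sqrt{\zeta_J}/2)+o(1)$, and $g_{s,J}$ attains it. This error is a lower bound on $\mathcal E^\star$. It remains to prove that $g_{\hat\varphi,\hat J}-g_{s,J}\to0$ in probability.

**Learning the features.** Let $Z$ hold the $n'=\lfloor n_0/2\rfloor$ background vectors used to compute $\hat O$. We have $|s(\xi)|\le K(|\xi|+\sqrt p)$, because $s$ is $K$-Lipschitz and centered. For a fixed orthogonal $R$, the function $\sum_iV(R^\top z_i)$ is therefore $C\sqrt{n'p}$-Lipschitz on the ball $\|Z\|_F^2\le4n'p$, which has probability at least $1-e^{-cn'p}$. By Gaussian concentration, for fixed $\delta\in(0,1)$ it deviates from its mean by more than $\delta n'p$ with probability at most $Ce^{-c\delta^2n'p}$.

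The orthogonal group has a $\delta$-net in operator norm with at most $(3/\delta)^{p^2}$ points. Moving $R$ by $\delta$ changes the function by at most $C\delta(\|Z\|_F^2+n'p)$. Since $n'/p\to\infty$, a union bound shows that the deviations are $o(n'p)$ in probability, uniformly in $R$.

Let $\hat\nu$ be the law with potential $\hat V=V(\hat O^\top\cdot)$, and let $U=\hat V-V$. By the definition of $\hat O$,

$$\mathrm{KL}(\nu\|\hat\nu)=\mathrm E_zU(z)=o(p)$$

in probability. We now condition on $\hat O$.

For $0<h\le1/(4K)$, the map $\mathrm{id}-h\nabla U$ is a diffeomorphism. The image of $\nu$ under it has nonnegative relative entropy with respect to $\hat\nu$. Using $\mathrm E\Delta U=\mathrm E[s^\top\nabla U]$, this gives

$$0\le\mathrm E\big[\hat V(z-h\nabla U)-V(z)-\log\det(I_p-h\nabla^2U)\big]\le\mathrm EU-h\,\mathrm E|\nabla U|^2+Ch^2p .$$

Letting $p\to\infty$ and then $h\to0$, we find that $\hat s=\nabla\hat V$ satisfies $\mathrm E|\hat s(z)-s(z)|^2=o(p)$.

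Talagrand's inequality provides a coupling of $z\sim\nu$ and $\hat z\sim\hat\nu$ with $\mathrm E|\hat z-z|^2=o(p)$. Hence $\mathrm E|\hat s(\hat z)-s(z)|^2=o(p)$. These two vectors have covariances $\hat J$ and $J$. For any random vectors $\xi,\xi'$,

$$\|\mathrm E[\xi\xi'^\top]\|_F^2\le\mathrm E|\xi|^2\,\|\mathrm E[\xi'\xi'^\top]\|.\tag{8}$$

It follows that $\|\hat J-J\|_F^2=o(p)$. Each $y_a$ is Lipschitz on $[1,\sigma^{-2}]$, so $\|y_a(\hat J)-y_a(J)\|_F^2=o(p)$ as well.

**Stability of the classifier.** For feature maps $\varphi,\chi$, let $\Gamma_a(\varphi,\chi)=\frac1p\sum_{i\in\mathcal C_a}\varphi(x_i)^\top\chi(x)$. By Lemma 4,

$$\Gamma_a(\varphi,\chi)=\bar\varphi_a^\top\chi(x)+c_a\mu_a^\top A_\varphi^\top\big(\chi(z_0)+A_\chi Mu\big)+o(1)$$

in probability. This tends to zero in each of two cases.

- Suppose $\mathrm E|\varphi(z)|^2=o(p)$. Then $\bar\varphi_a$ and, by (8), $A_\varphi\mu_a$ have vanishing norm. Both are independent of $z_0$, while $\chi(z_0)$ has bounded covariance and $|\chi(x)-\chi(z_0)|\le C$.
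- Suppose $\mathrm E|\chi(z)|^2=o(p)$. Then $|A_\chi Mu|\to0$ by (8). Moreover $\bar\varphi_a$ and $A_\varphi\mu_a$ are centered with covariance $O(1/p)$, and are independent of $\chi(x)$ and $\chi(z_0)$ respectively.

Let $\tilde s=\hat s-\mathrm E\hat s(z)$. Since $m_{\hat J}=m_J$,

$$g_{\tilde s,\hat J}-g_{s,J}=\sum_a\Big[\Gamma_a\big(y_a(\hat J)\tilde s-y_a(J)s,\ \tilde s\big)+\Gamma_a\big(y_a(J)s,\ \tilde s-s\big)\Big]\to0 .$$

Finally, $\hat\varphi-\tilde s$ is a constant vector, independent of $z_0$, with mean squared norm $O(p/n_0)\to0$. The vectors $\frac1p\sum_{i\in\mathcal C_a}\tilde s(x_i)$ are bounded in $L^2$. Replacing $\tilde s$ by $\hat\varphi$ therefore changes (3) by $o(1)$ in probability. ∎

## 5. CONCLUDING REMARKS

Both pictures of transfer learning found in [1] are correct, in different regimes. Below a critical source size, proportional to the dimension, the non-Gaussian structure of concentrated data cannot be exploited, and the matched filter with optimized labels is optimal among all algorithms. Above that size, even a source unrelated to the target helps. With a very large source, the optimum is again a matched filter with optimized labels, applied to learned features.

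Three questions remain open. We determine the order of the critical size but not the constant $\kappa_\star$. Our noise is whitened, and an unknown covariance would require a different reference law in Theorem 1. Lastly, the estimator $\hat O$ uses the law $\nu$ and is not claimed to be computable in polynomial time. Results on independent component analysis [18] suggest that efficient algorithms may need of order $p^2$ source samples, in which case the matched filter would remain the best practical method far beyond $\kappa_\star$.
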